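# The size of the set of optimal states in non-concave stochastic dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a non-concave stochastic dynamic program, the expected value function is known to be differentiable at the states that are optimally chosen. We ask how large the set of these states is. We consider smooth, monotone problems with one endogenous state, interior solutions and Markov shocks with a positive density, in which a jump of the policy can be reached from every state. We prove that, under every convergent quadrature of the shocks, the optimal states fill in the limit only an explicit fraction, smaller than one, of those of the original problem. The policies converge, but their slopes converge to a strictly smaller limit, given by a Riccati equation.

**Keywords:** Dynamic programming, Envelope Theorem, Non-concavity, Discretization

## 1 Introduction

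Without concavity, the Envelope Theorem of Benveniste and Scheinkman (1979) survives at the states that are optimally chosen. For deterministic models see Dechert and Nishimura (1983) and Amir (1996), and for a general method see Clausen and Strub (2020). Nishimura, Rudnicki and Stachurski (2006) derive the Euler equation of the non-convex stochastic growth model. Rincón-Zapatero (2019) proves, for general Markov shocks, that the expected value function is differentiable at interior optimal choices. Read in reverse, his theorem says that a kink of the expected value function is a state that nobody chooses. We ask how much of the state space is left.

Let $R(z)$ be the set of states that are optimal after the shock $z$, for some current state. Let $R_n(z)$ be the same set when the shocks are replaced by a finite chain, as in most applied work. One would expect $R_n(z)$ to fill $R(z)$ as the chain is refined. We show that it does not, for smooth, monotone, one-dimensional problems with interior solutions and a positive shock density, provided that a jump of the policy can be reached from every state. The sets $R_n(z)$ have a limiting density $\theta<1$ in $R(z)$, and the slope of the policy converges to $\theta$ times the true slope. The density is explicit and is the same for all quadrature rules. It can be arbitrarily small, and no restriction on the discount factor is needed.

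The intuition is as follows. With $N$ nodes, one jump of the policy produces on the order of $N$ kinks in the expected value function, each of size of order $1/N$. The agent skips an interval of comparable length around each kink, so the total length skipped does not vanish. Each skip is a new jump, which produces further kinks. A Riccati equation sums this cascade. Table 1 places the result, which is the bottom right cell.

| | strictly concave | non-concave, with a reachable jump |
|---|---|---|
| shocks with a density | $R(z)$ is an interval | $R(z)$ is compact, of positive measure |
| fine discretization | $R_n(z)$ is an interval close to $R(z)$ | $R_n(z)$ fills a fraction $\theta<1$ of $R(z)$ |

Table 1: The set of optimal states in smooth, monotone problems with one endogenous state and interior solutions.

Several ingredients have precedents. Iskhakov et al. (2017) describe how kinks propagate in discrete–continuous models, and note that numerical integration can create spurious discontinuities. Christensen and Fischer (2019) prove that kinks are dense in a class of stopping problems for random walks. For deterministic twist maps, Du and Su (2024) study the Lipschitz inverse of the optimal map and show that it propagates singularities. In concave problems, smoothing by a density goes back to Blume, Easley and O'Hara (1982), and Santos (1991) obtains the slope of the policy from a linear–quadratic approximation. That pathwise derivatives miss the effect of jumps is familiar in simulation (Glasserman, 1991). Cantor supports also arise in concave models, for the different reason that the ranges of continuous policies fail to overlap (Mitra, Montrucchio and Privileggi, 2004). To our knowledge, neither the limiting size of the set of optimal states nor the limiting slope has been determined before.

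Section 2 presents the model and the assumptions. Section 3 proves the main theorem, shows that $R_n(z)$ is nowhere dense under an additional instability condition, and gives two examples. Section 4 concludes.

## 2 Dynamic programming

A problem is a list $(X,Z,Q,F,\beta)$ with the following elements.

1. $X=[a,b]$ and $Z$ are nondegenerate compact intervals of endogenous states and of shocks. Every $y\in X$ is feasible at every state.
2. $Q(dz'|z)$ is the transition function of the shocks.
3. $F(x,y,z)$ is the return from moving from $x$ to $y$ under the shock $z$.
4. $\beta\in(0,1)$ is the discount factor.

Under the assumptions below, the value function is the unique continuous solution of

$$v(x,z)=\max_{y\in X}\{F(x,y,z)+\beta Mv(y,z)\},\qquad Mv(y,z)=\int_Z v(y,z')Q(dz'|z).\tag{2.1}$$

Let $G(x,z)$ be the set of maximizers and let $g(x,z)=\max G(x,z)$. The graph $\mathcal G=\{(x,y,z):y\in G(x,z)\}$ is compact. The *set of optimal states* is

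$$R(z)=\bigcup_{x\in X}G(x,z).$$

A path $(x_0,z_0,\dots,z_{k-1},x_k)$ is *regular* if $G(x_t,z_t)=\{x_{t+1}\}$ for all $t<k$. A state $x$ is a *threshold* if $G(x,z)$ is not an interval for some $z$ in the interior of $Z$. Subscripts on $F$ denote partial derivatives, a prime on a function denotes its derivative in the first argument, and $|B|$ is the Lebesgue measure of $B$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Our assumptions are the following.

**A1:** $F$ is of class $C^2$ on a neighborhood of $X\times X\times Z$, with $F_{xy}>0$ and $F_{yz}>0$.

**A2:** $Q(dz'|z)=q(z'|z)\,dz'$, where $q$ is positive and Lipschitz on $Z\times Z$.

**A3:** Either the shocks are i.i.d., or $F_{xz}\ge0$ and $Q(\cdot|z)$ is nondecreasing in $z$ for first-order stochastic dominance.

**A4:** $G(x,z)\subset(a,b)$ for all $(x,z)$.

**A5:** From every $x\in X$, some regular path, possibly of length zero, leads to a threshold.

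The signs in A1 are those of the one-sector growth model $u(zf(x)-y)$, whatever the curvature of $f$. Assumption A3 is used only to ensure that $Mv$ has increasing differences in $(y,z)$. This is trivial in the first case. In the second, both $M$ and the Bellman operator preserve supermodularity (Hopenhayn and Prescott, 1992; Topkis, 1998). Non-concavity enters through A5, which asks only that a jump can be reached, however unlikely this is.

A *discretization* is a sequence of transition functions on finite sets $Z_n\subset Z$ of the form

$$Q_n(dz'|z)=q_n(z'|z)\,\nu_n(dz').$$

Here $\nu_n$ is a positive measure with support $Z_n$, the $\nu_n$ converge weakly to Lebesgue measure on $Z$, and $\max_{Z_n\times Z_n}|q_n-q|\to0$. This covers cell probabilities, as in Tauchen (1986), and normalized quadrature rules with positive weights, as in Tauchen and Hussey (1991). The endogenous state remains continuous. Objects attached to the exact solution of $(X,Z_n,Q_n,F,\beta)$ carry the index $n$.

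If $z_n\in Z_n$ and $z_n\to z$, then $Q_n(\cdot|z_n)\to Q(\cdot|z)$ weakly. Hence, in the supremum norm on $X\times Z_n$,

$$(1-\beta)\|v_n-v\|\le\beta\|M_nv-Mv\|\to0.$$

Passing to the limit in (2.1) shows that

$$\text{every neighborhood of }\mathcal G\text{ contains }\mathcal G_n\text{ for large }n.\tag{2.2}$$

In particular, the discretized problems satisfy A4 for large $n$. We consider only such $n$.

## 3 Optimal states and the slope of the policy

Let $p(\cdot,z)$ be the right derivative of $Mv(\cdot,z)$. Lemma 3.2 below shows that $p'$ and $g'$ exist almost everywhere, and that $(y,z)$ determines $x$ on $\mathcal G$. For a function $f$ of $(x,y,z)$, or of $(y,z)$ alone, let

$$Pf(x,z)=\int_Z f(x,g(x,z'),z')\,Q(dz'|z).$$

The envelope equation is $p=PF_x$, and the first-order condition is $F_y+\beta p=0$. Differentiating both formally suggests the following definitions. For a function $\rho$ on $X\times Z$, put

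$$N_\rho(x,y,z)=-F_{yy}(x,y,z)-\beta\rho(y,z),\qquad \eta_\rho=\frac{F_{xy}}{N_\rho},\qquad T\rho=P(F_{xx}+F_{xy}\eta_\rho).$$

We call $\rho$ *admissible* if it is continuous and $N_\rho>0$ on $\mathcal G$. Then $\eta_\rho$ is positive and continuous near $\mathcal G$. The Riccati equation $\rho=T\rho$ involves only the original problem. It ignores the jumps of $g$, and $p'$ does not solve it.

**Theorem 3.1.** *Let the problem satisfy A1–A5. Then $T$ has a smallest admissible fixed point $r$, which is the uniform limit of the iteration $r_0=PF_{xx}$, $r_{k+1}=Tr_k$. Put $\eta=\eta_r$ and*

$$\theta(y,z)=\frac{F_{yy}(x,y,z)+\beta p'(y,z)}{F_{yy}(x,y,z)+\beta r(y,z)},\qquad (x,y,z)\in\mathcal G.$$

*There is $\bar\theta<1$ such that, for every $z$, $0\le\theta(\cdot,z)\le\bar\theta$ a.e. on $R(z)$. For every discretization and every sequence $z_n\in Z_n$ with $z_n\to z$, the following hold.*

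*(a) For every Borel set $B\subset X$,*

$$|R_n(z_n)\cap B|\longrightarrow\int_{R(z)\cap B}\theta(y,z)\,dy.$$

*In particular, $0<\lim|R_n(z_n)|\le\bar\theta\,|R(z)|$.*

*(b) For almost every $x$,*

$$g_n(x,z_n)\to g(x,z)\qquad\text{and}\qquad g_n'(x,z_n)\to\theta(g(x,z),z)\,g'(x,z).$$

*(c) The differences $p_n'-r$ and $g_n'-\eta(\cdot,g_n,\cdot)$ tend to zero in $L^\infty(X)$, uniformly over the shocks in $Z_n$. For large $n$ and every such shock, $g_n$ is the sum of a Lipschitz function and a pure jump function.*

The main difficulty is the upper bound on $p_n'$. Slopes are not bounded a priori, so a node with tiny probability and huge slope could contribute a fixed amount of curvature. We exclude this by showing that the thresholds themselves force the relevant linear operator to have spectral radius below one.

We need three lemmas. Throughout, a function of $(x,y,z)$ is evaluated at $y=g(x,z)$ when regarded as a function of $x$. When regarded as a function of $y$, it is evaluated at $x=h(y,z)$, where $h$ is the inverse policy defined next.

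**Lemma 3.2.** *In the original and in the discretized problems, the following hold for every shock $z$.*

*(a) $p=PF_x$, and $p(y,z)+Cy$ is nondecreasing in $y$. The function $Mv(\cdot,z)$ is differentiable on $R(z)$, and*

$$F_y(x,y,z)+\beta p(y,z)=0\quad\text{on }\mathcal G.\tag{3.1}$$

*(b) Each $y\in R(z)$ is optimal at exactly one state $h(y,z)$. This function extends to a nondecreasing Lipschitz function on $X$ that is constant on each component of $X\setminus R(z)$. The Lipschitz constant is independent of $z$ and $n$. Preimages of null sets under $g(\cdot,z)$ are null, and $h'(g(x,z),z)\,g'(x,z)=1$ a.e. For Borel $f$, bounded or nonnegative,*

$$\int_{x_1}^{x_2}f\,dx=\int_{g(x_1,z)}^{g(x_2,z)}f\,h'\,dy.\tag{3.2}$$

*(c) Almost everywhere on $R(z)$,*

$$F_{xy}h'=-F_{yy}-\beta p',\quad\text{and so}\quad F_{xy}(1-\eta_\rho h')=\beta\eta_\rho\,(p'-\rho)\ \text{ where }N_\rho>0.\tag{3.3}$$

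*Proof.* Part (a) contains the theorem of Rincón-Zapatero (2019) for our setting, where it has a short proof. Since $v(\cdot,z)$ is a maximum of functions with bounded second derivatives, $v+Cx^2$ is convex in $x$. By Danskin's (1967) theorem and $F_{xy}>0$, the left and right derivatives of $v$ are $F_x(x,\min G(x,z),z)$ and $F_x(x,g(x,z),z)$. Integration gives the first two claims. At an interior maximizer in (2.1), the left derivative of the objective is nonnegative and the right derivative is nonpositive. The left one cannot exceed the right one, so both vanish.

For (b), let $x_1<x_2$ and $y_i\in G(x_i,z)$. Then $y_1\le y_2$ because $F_{xy}>0$. By (a), omitting $z$,

$$c(x_2-x_1)\le F_y(x_2,y_1)-F_y(x_1,y_1)=F_y(x_2,y_1)-F_y(x_2,y_2)-\beta\big(p(y_2)-p(y_1)\big)\le C(y_2-y_1).$$

Thus $h$ is well defined, nondecreasing and Lipschitz on $R(z)$. It maps onto $X$, so it takes the same value at both ends of each gap of $R(z)$. This gives the extension.

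The claims on null sets and derivatives follow from $h(g(x,z),z)=x$. Formula (3.2) is the substitution $x=h(y,z)$, since $g(h(y,z),z)=y$ wherever $h'>0$.

For (c), differentiate (3.1) along $R(z)$ at a non-isolated point where $h$ and $p$ are differentiable. □

The next lemma uses the density of the shocks. Let $\chi(y,z)$ be the indicator of $y\in R(z)$. Products containing $\chi$ or $h'$ are zero off $R(z)$. For sets, $B_1<B_2$ means that every element of $B_1$ is smaller than every element of $B_2$.

**Lemma 3.3.** *(a) There is $L>0$ such that*

$$G(x_1,z_1)<G(x_2,z_2)\quad\text{if}\quad z_2-z_1>L(x_1-x_2)^+\ \text{ or }\ x_2-x_1>L(z_1-z_2)^+.\tag{3.4}$$

*(b) If $f$ is continuous near $\mathcal G$, then $Pf$ is continuous and $P_nf-Pf\to0$ uniformly on $X\times Z_n$.*

*(c) The formula*

$$\int_{x_1}^{x_2}\Lambda f(x,z)\,dx=\int_Z\int_{g(x_1,z')}^{g(x_2,z')}f(y,z')\,dy\,Q(dz'|z)\tag{3.5}$$

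*defines a positive bounded operator $\Lambda$ on $L^\infty(X\times Z)$. The functions $p(\cdot,z)$ are uniformly Lipschitz, and*

$$\Lambda(fh')=Pf,\qquad p'=r_0+\Lambda F_{xy}.\tag{3.6}$$

*(d) The function $\kappa=\Lambda((1-\chi)F_{xy})\ge0$ satisfies $\sum_{t=0}^{\tau}P^t\kappa\ge c$ a.e., for some integer $\tau$.*

*Proof.* (a) For $y<\tilde y$, let $\Delta(x,z)$ be the difference quotient of the objective in (2.1) between $y$ and $\tilde y$. By A1–A3 and the Lipschitz continuity of $v$ in $x$, the difference quotients of $\Delta$ in $x$ and in $z$ lie in a fixed interval $[c,C]$. Letting $\tilde y\downarrow y$, the same holds for $F_y+\beta p$.

Take $L=C/c$. Under either condition in (3.4), both functions are strictly larger at $(x_2,z_2)$ than at $(x_1,z_1)$. If $y_i\in G(x_i,z_i)$, the inequality for $\Delta$ excludes $y_2<y_1$, and (3.1) excludes $y_2=y_1$.

(b) By (a), for each $x$ the set $G(x,z')$ is a singleton for all but countably many $z'$. Let $(x_n,z_n)\to(x,z)$. By Skorokhod's theorem, $Q_n(\cdot|z_n)$ and $Q(\cdot|z)$ are the laws of random variables $\xi_n$ and $\xi$ with $\xi_n\to\xi$ almost surely. By (2.2), $g_n(x_n,\xi_n)\to g(x,\xi)$ almost surely, so $P_nf(x_n,z_n)\to Pf(x,z)$. The same argument with $Q$ and $g$ proves that $Pf$ is continuous. Compactness gives uniformity.

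(c) Set $g(x,z')=b$ to the right of $Z$. For $s>0$, (3.4) gives $g(x+s,z')\le g(x,z'+2Ls)$. Therefore

$$0\le\int_Z\big(g(x+s,z')-g(x,z')\big)\,dz'\le2Ls(b-a).$$

So the right side of (3.5) is bounded by $C\|f\|_\infty(x_2-x_1)$, which defines $\Lambda$. The first identity in (3.6) is (3.2). The Lipschitz function $y\mapsto F_x(h(y,z'),y,z')$ has derivative $F_{xx}h'+F_{xy}$. Integrate it from $g(x_1,z')$ to $g(x_2,z')$, and then against $Q$. This gives the Lipschitz bound on $p$ and the second identity.

(d) Say that $\phi\ge0$ is *positive near* $x$ if $\phi\ge c$ a.e. on $V\times Z$, for some neighborhood $V$ of $x$ in $X$. We first show that $\kappa$ is positive near each threshold $x_0$.

Let $z_0$ be a corresponding interior shock, and let $J$ be a nondegenerate compact interval inside a gap of $G(x_0,z_0)$. Since $\mathcal G$ is closed, (3.4) provides interior shocks $z_-<z_0<z_+$ and an interval neighborhood $V$ of $x_0$ such that $G$ avoids $J$ on $V\times[z_-,z_+]$ and

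$$G(x,z_-)<J<G(x,z_+)\quad\text{for }x\in V.$$

Hence, for $x\in V$, there is $\zeta(x)\in[z_-,z_+]$ with $G(x,z)<J$ for $z<\zeta(x)$ and $G(x,z)>J$ for $z>\zeta(x)$.

For $x_1<x_2$ in $V$ we have $\zeta(x_1)-\zeta(x_2)\ge(x_2-x_1)/L$. Otherwise (3.4), with $z_1$ slightly above $\zeta(x_1)$ and $z_2$ slightly below $\zeta(x_2)$, would give $J<G(x_1,z_1)<G(x_2,z_2)<J$. For $\zeta(x_2)<z'<\zeta(x_1)$, the interval $J$ lies between $g(x_1,z')$ and $g(x_2,z')$ and misses $R(z')$. By (3.5),

$$\int_{x_1}^{x_2}\kappa(x,z)\,dx\ge(\min F_{xy})(\min q)\,|J|\,(x_2-x_1)/L,$$

as required.

Next, if $G(x,z)=\{y\}$ and $\phi$ is positive near $y$, then $P\phi$ is positive near $x$, because $g$ is continuous at $(x,z)$ and $q>0$. By A5, near each state some $P^t\kappa$ is positive. Compactness of $X$ ends the proof. □

For bounded Borel $\rho$ with $N_\rho\ge c$ on $\mathcal G$, define a positive operator on $L^\infty(X\times Z)$ by

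$$K_\rho\phi=\beta\Lambda(\chi\,\eta_\rho\,\phi).$$

By (3.6), $p'-T\rho=\Lambda(F_{xy}(1-\eta_\rho h'))$. Separating $R(z)$ from its complement and using (3.3), we obtain the basic identity

$$p'-T\rho=\kappa+K_\rho(p'-\rho).\tag{3.7}$$

A direct computation also gives

$$T\rho-T\tilde\rho=\beta P\big(\eta_\rho\,\eta_{\tilde\rho}\,(\rho-\tilde\rho)\big).\tag{3.8}$$

**Lemma 3.4.** *The assertions of Theorem 3.1 about $r$ and $\bar\theta$ hold, and $\theta=\eta h'$. Moreover, there are admissible functions $\rho$, arbitrarily close to $r$ in the supremum norm, such that $T\rho<\rho$ everywhere and $\|K_\rho^t\|\to0$ as $t\to\infty$.*

*Proof.* We start with an observation. Suppose that $\rho$ is continuous and $p'-\rho\ge\alpha>0$ a.e. on $X\times Z$. Since $p=PF_x$ is continuous,

$$p(y_2,z)-p(y_1,z)\ge\int_{y_1}^{y_2}(\rho+\alpha)\,dy\quad\text{for all }z\text{ and }y_1<y_2.\tag{3.9}$$

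Then $N_\rho\ge\beta\alpha$ on $\mathcal G$. Otherwise, by (3.1), the objective in (2.1) would be strictly increasing just to the right of a maximizer.

Put $D_k=p'-r_k$. As $h'\le C\chi$, (3.6) gives $D_0=\Lambda F_{xy}\ge c$, so $r_0$ is admissible. For the same reason there is $c_*>0$ with $K_{r_0}\ge c_*P$. Suppose that $r_k\ge r_0$ is continuous and that $D_k$ has a positive lower bound. Then $r_k$ is admissible, $r_{k+1}\ge r_0$ is continuous, and (3.7) gives

$$D_{k+1}=\kappa+K_{r_k}D_k\ge\kappa+c_*PD_k,$$

so $D_{k+1}$ has a positive lower bound as well. Thus all the $r_k$ are admissible, and they increase with $k$ by (3.8).

It follows that $D_k\ge\kappa+c_*PD_k$. Iterating this inequality and using Lemma 3.3(d),

$$D_k\ge\sum_{t=0}^{\tau}c_*^tP^t\kappa\ge\alpha>0,$$

with $\alpha$ independent of $k$. Hence $r=\lim r_k$ is bounded and $N_r\ge\beta\alpha$ on $\mathcal G$. By dominated convergence, $r=Tr$.

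Let $K=K_r$ and $D=p'-r$. Then $\alpha\le D\le C$, and $D=\kappa+KD$ by (3.7). Therefore

$$K^{\tau+1}D=D-\sum_{t=0}^{\tau}K^t\kappa\le D-\alpha\le(1-\alpha/C)D.$$

Since $K$ is positive and $D$ is bounded above and below, $\|K^t\|\to0$ geometrically.

Let $H\phi=\beta P(\eta^2\phi)$. By (3.3), $\eta h'\le\chi$, so $0\le H\le K$. By (3.8), $0\le r-r_{k+1}\le H(r-r_k)$. Thus the continuous functions $r_k$ converge in $L^\infty$, hence uniformly, and $r$ is admissible. Any admissible fixed point dominates $r_0$, and therefore every $r_k$.

By (3.9), for every $z$ we have $p'-r\ge\alpha$ for a.e. $y$. Then (3.3) yields

$$0\le\theta=\eta h'=1-\frac{\beta(p'-r)}{N_r}\le1-\frac{\beta\alpha}{\max_{\mathcal G}N_r}=:\bar\theta.$$

Finally, $S=\sum_{t\ge0}H^t1$ is continuous and satisfies $S=1+HS$. For $\rho=r+\varepsilon S$ with $\varepsilon>0$ small, $\rho$ is admissible, and (3.8) gives

$$T\rho=r+\varepsilon HS+O(\varepsilon^2)=\rho-\varepsilon+O(\varepsilon^2)<\rho.$$

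Also $K_\rho\le(1+C\varepsilon)K$, so $\|K_\rho^t\|\to0$ when $\varepsilon$ is small. □

*Proof of Theorem 3.1.* Below, $o(1)$ denotes a term that tends to zero in $L^\infty(X)$, uniformly over $Z_n$. The function $p_n=P_nF_x$ is a finite sum and can be differentiated term by term:

$$p_n'=P_n(F_{xx}+F_{xy}g_n')\quad\text{a.e.}\tag{3.10}$$

*Step 1: the lower bound.* By (3.10) and Lemma 3.3(b), $p_n'\ge r_0-o(1)$. Suppose that $p_n'\ge r_k-o(1)$. By Lemma 3.2 and (2.2),

$$1/g_n'=h_n'\le1/\eta_{r_k}+o(1),$$

so $g_n'\ge\eta_{r_k}-o(1)$. Then (3.10) gives $p_n'\ge r_{k+1}-o(1)$. Since $r_k\to r$ uniformly, we conclude that $p_n'\ge r-o(1)$.

*Step 2: the upper bound.* Fix $\rho$ as in Lemma 3.4. We show that $p_n'\le\rho$ a.e. for all large $n$. Define the excess slope

$$e_n(x,z)=F_{xy}\,(g_n'-\eta_\rho)^+=\beta\,\eta_\rho\,g_n'\,(p_n'-\rho)^+(g_n(x,z),z),\tag{3.11}$$

where the second equality is (3.3) multiplied by $g_n'$. By (3.10),

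$$p_n'-\rho=P_n\big(F_{xy}(g_n'-\eta_\rho)\big)+T\rho-\rho+o(1).$$

Since $T\rho-\rho\le-c$, for large $n$ we have

$$(p_n'-\rho)^+(y,z)\le\int e_n(y,z')\,q_n(z'|z)\,\nu_n(dz').\tag{3.12}$$

It is therefore enough to prove that the finite measure $\lambda_n=e_n(x,z)\,dx\,\nu_n(dz)$ vanishes for large $n$.

Let $\psi\ge0$ be continuous on $X\times Z$. Put $\Psi_n(y,z)=\beta\,\eta_\rho\,\psi(h_n(y,z),z)$ for $y\in R_n(z)$, and $\Psi_n=0$ otherwise. Define $\Psi$ in the same way for the original problem. By Lemma 3.2(b), $\int fg_n'\,dx\le\int_{R_n(z)}f\,dy$ for $f\ge0$. Thus (3.11) and (3.12) give

$$\int\psi\,d\lambda_n\le\iint\Psi_n(y,z)\,q_n(z'|z)\,\nu_n(dz)\,\lambda_n(dy,dz').$$

Suppose that $\lambda_n\ne0$ for infinitely many $n$. The last inequality is homogeneous, so we may normalize these measures to have mass one. Along a subsequence, they converge weakly to a probability measure $\lambda$.

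The $\Psi_n$ are uniformly bounded. By (2.2), $\limsup\Psi_n(y_n,z_n)\le\Psi(y,z)$ whenever $(y_n,z_n)\to(y,z)$. Apply Skorokhod's theorem to the normalized products $\nu_n\otimes\lambda_n$, and then Fatou's lemma. This gives

$$\int\psi\,d\lambda\le\iint\Psi(y,z)\,q(z'|z)\,dz\,\lambda(dy,dz').\tag{3.13}$$

Both sides are integrals of $\psi$ against finite measures, so (3.13) extends to all Borel $\psi\ge0$.

First let $\psi$ be the indicator of $I\times Z$, where $I$ is an interval. For fixed $y$, (3.4) shows that the shocks $z$ for which $y$ is optimal at some $x\in I$ form a set of diameter at most $L|I|$. Hence $\lambda(I\times Z)\le C|I|$. So there is a bounded Borel function $\phi\ge0$ with

$$\phi(y,z)\,dy=\int_{z'\in Z}q(z'|z)\,\lambda(dy,dz').$$

Now fix $\tilde z\in Z$ and take $\psi(x,z)=1_{(x_1,x_2]}(x)\,q(z|\tilde z)$. By (3.5), inequality (3.13) becomes

$$\int_{x_1}^{x_2}\phi(x,\tilde z)\,dx\le\int_{x_1}^{x_2}K_\rho\phi(x,\tilde z)\,dx.$$

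Hence $0\le\phi\le K_\rho^t\phi\to0$. But $\int\phi(y,z)\,dy\ge\min q>0$ for every $z$, a contradiction.

As $\rho$ is arbitrarily close to $r$, Steps 1 and 2 give $p_n'=r+o(1)$.

*Step 3: the slopes.* By (3.3), we now have $h_n'=1/\eta+o(1)$ on $R_n(z)$. Therefore $g_n'=\eta+o(1)$.

For large $n$, $h_n'\ge c$ a.e. on $R_n(z)$. So the part of $R_n(z)$ between $g_n(x_1,z)$ and $g_n(x_2,z)$ has measure $\int_{x_1}^{x_2}g_n'\,dx$. Up to a null set, the remaining part is the union of the jump intervals of $g_n$, since these contain the gaps of $R_n(z)$ and $h_n$ is constant on each of them. This proves (c).

By (2.2), $g_n(x,z_n)\to g(x,z)$ for all but countably many $x$. Since $\eta=\theta g'$ a.e., (b) follows.

*Step 4: the measure.* For $\psi$ continuous on $X$, Step 3 and (3.2) give

$$\int_{R_n(z_n)}\psi\,dy=\int_X\psi\,\eta\,h_n'\,dy+o(1)=\int_X\psi(g_n(x,z_n))\,\eta(x,g_n(x,z_n),z_n)\,dx+o(1).$$

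By dominated convergence and (3.2), this tends to $\int_X\psi(g)\,\eta\,dx=\int_{R(z)}\psi\,\theta\,dy$. Indicator functions are uniformly bounded, so the convergence extends to $\psi\in L^1(X)$. For $\psi=1$ the limit is $\int_X\eta\,dx>0$. This proves (a). □

### 3.1 Dense kinks

By Theorem 3.1, the intervals contained in $R_n(z)$ become short. Under one more assumption they disappear altogether.

**A6:** From every $x_0\in X$ there is a regular path with $\prod_{t<k}\eta(x_t,x_{t+1},z_t)>1$.

For instance, A6 holds if a regular path leads from every state to some $x^*$ with $G(x^*,z^*)=\{x^*\}$ and $\eta(x^*,x^*,z^*)>1$ for a shock $z^*$.

**Theorem 3.5.** *Let the problem satisfy A1–A6. For every discretization, all large $n$ and all $z\in Z_n$, the following hold.*

*(a) $R_n(z)$ is a nowhere dense compact set of positive measure. The kinks of $M_nv_n(\cdot,z)$ and the jumps of $g_n(\cdot,z)$ are dense in $X$.*

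*(b) For a residual set of $x\in X$, the derivative of $M_nv_n(\cdot,z)$, even restricted to $R_n(z)$, is not differentiable at $g_n(x,z)$.*

*Proof.* (a) Call an open interval $I\subset(a,b)$ *smooth* if $G_n(\cdot,z')$ is single-valued on $I$ for all $z'\in Z_n$. For large $n$ we have $q_n>0$. By the one-sided derivatives in the proof of Lemma 3.2, smoothness is then equivalent, for any given $z$, to differentiability of $M_nv_n(\cdot,z)$ on $I$. In particular, every open interval contained in some $R_n(z)$ is smooth. If $I$ is smooth, then $g_n(I,z)$ is an open interval in $R_n(z)$, so it is smooth, and its length is at least $c|I|$.

Let $\ell_n$ be the supremum of the lengths of smooth intervals, with $\ell_n=0$ if there are none. Then $\ell_n\to0$. Otherwise, along a subsequence, one fixed interval would lie in $R_n(z_n)$ for a convergent sequence $z_n$, contrary to Theorem 3.1(a).

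Given $x_0$, take the path in A6 and approximate its shocks by nodes $z_t^n\in Z_n$. Consider the increasing map

$$g_n(\cdot,z_{k-1}^n)\circ\dots\circ g_n(\cdot,z_0^n).$$

The chain rule applies to it a.e., by Lemma 3.2(b). By (2.2) and Theorem 3.1(c), its derivative exceeds some $\mu>1$ a.e. on a fixed neighborhood of $x_0$, for all large $n$.

A finite subcover of $X$ gives $\ell>0$ and $\mu>1$ with the following property. For large $n$, every smooth interval $I$ with $|I|<\ell$ is mapped onto a smooth interval of length at least $\mu|I|$. Once $\ell_n<\ell$, this gives $\ell_n\ge\mu\ell_n$, so $\ell_n=0$.

Thus kinks are dense and $R_n(z)$ contains no interval. The strictly increasing function $g_n(\cdot,z)$ is then continuous on no interval. Finally, $|R_n(z)|>0$, because the Lipschitz map $h_n$ sends $R_n(z)$ onto $X$.

(b) Let $X_0$ be the set of continuity points of $g_n(\cdot,z)$ in $(a,b)$. Its complement in $X$ is countable. Let $\Delta(x,\tilde x)$ be the difference quotient of $g_n(\cdot,z)$, and fix $C>\|g_n'\|_\infty$. For each integer $j\ge1$, consider two conditions on $x\in X_0$:

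- $\Delta(x,\tilde x)>j$ for some $\tilde x$ with $0<|\tilde x-x|<1/j$;
- $\Delta(x,\tilde x)<C$ for some $\tilde x$ with $0<|\tilde x-x|<1/j$.

Each defines an open subset of $X_0$. The first is dense because jumps are dense, and the second because $g_n'<C$ a.e. So, for a residual set of $x$, the bounded quantity $1/\Delta(x,\tilde x)$ has no limit as $\tilde x\to x$. With $y=g_n(x,z)$ and $\tilde y=g_n(\tilde x,z)$, (3.1) gives

$$\beta\,\frac{p_n(\tilde y,z)-p_n(y,z)}{\tilde y-y}+F_{yy}+\frac{F_{xy}}{\Delta(x,\tilde x)}\longrightarrow0\quad\text{as }\tilde x\to x.$$

Hence the difference quotient of $p_n$ has no limit either. □

For these problems, the expected value function is differentiable at every optimal state, as Rincón-Zapatero (2019) shows, but in no neighborhood of any state.

### 3.2 Two examples

In both examples the shocks are i.i.d. and uniform, $\beta\in(0,1)$ is arbitrary, and $m=x+z$.

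**Example 1 (a polynomial return).** Let $X=[-3,3]$, $Z=[-12,12]$ and

$$F(x,y,z)=(x+z)y-y^4/4.$$

Assumptions A1–A3 are clear. Since $Mv$ is $3$-Lipschitz and $15+3<27$, A4 holds. The policy is a strictly increasing function $\hat g$ of $m$, and $Mv$ is even. Moreover,

$$p'(y)=\big(\hat g(y+12)-\hat g(y-12)\big)/24\in[c,\,1/4].$$

At $m=0$ the objective $-y^4/4+\beta Mv(y)$ is even and has a strict local minimum at $0$. So every state is a threshold, and A5 holds.

The largest maximizer $\bar y$ at $m=0$ satisfies $\bar y^3=\beta p(\bar y)\le\bar y/4$, so $\bar y\le1/2$. For small $m>0$ outside a countable set, the optimal action $y$ is therefore unique and $3y^2<1$. Since $r\ge r_0=0$, we get $\eta\ge1/(3y^2)>1$. Such an $m$ can be attained from every $x$, so A6 holds and both theorems apply.

**Example 2 (an exact solution).** Let $X=Z=[-1,1]$, $s\ge0$ and $\omega=s+1/2$. Let $\sigma$ be smooth and nondecreasing, with $\sigma(y)=\operatorname{sgn}y$ for $|y|\ge1/8$. Put

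$$F(x,y,z)=m\big(y+s\sigma(y)\big)+y\sigma(y)-(2+\beta\omega/2)\,y^2.$$

Let $Z_n$ consist of the midpoints of $8n$ cells of length $\delta=1/(4n)$, with equal weights. Let $r\in(0,1/4)$ be the smaller root of

$$r(4+\beta\omega-\beta r)=1,$$

and set $\gamma=\omega-r$ and $d(y)=\operatorname{dist}(y,\delta\mathbb Z)$. We claim that, up to additive constants,

$$Mv(y)=\omega y^2/2,\qquad M_nv_n(y)=\omega y^2/2-\gamma\,d(y)^2/2.$$

Insert the second expression in (2.1) and put $u=(|m|+1)/4$. The objective is at most

$$s|m|+2u^2-2(|y|-u)^2-\beta\gamma\,d(y)^2/2.$$

Equality holds if $my\ge0$ and $|y|\ge1/8$, and it fails if $my<0$. The bound is maximal at $|y|=j+4r(u-j)\in[1/4,3/4]$, where $j$ is a point of $\delta\mathbb Z$ nearest to $u$. Up to a constant, the maximum is

$$(s+1/4)|m|+m^2/8-(\beta\gamma r/8)\operatorname{dist}(m,4\delta\mathbb Z)^2.$$

Again up to constants, the averages over $Z_n$ of $|m|$, $m^2$ and $\operatorname{dist}(m,4\delta\mathbb Z)^2$ are $(x^2-d(x)^2)/2$, $x^2$ and $d(x)^2$. Since $\beta\gamma r=1-4r$, this verifies the claim for $M_nv_n$. Dropping the distance terms verifies it for $Mv$, with $|y|=u$.

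The true policy is thus $(m+\operatorname{sgn}m)/4$ for $m\ne0$, and $G=\{\pm1/4\}$ at $m=0$. Every interior state is a threshold, and A1–A5 hold. The iteration in Theorem 3.1 converges to the constant $r$, so $\eta=r$ and $\theta=4r$.

The explicit solution agrees with the theorem. For every $n$ the slope of the policy is $r$, while the true slope is $1/4$. The choice $s=4/\beta-3/8$ gives $\theta=1/2$, and $\theta\to0$ as $s\to\infty$. Since $M_nv_n$ has finitely many kinks, the example also shows that A6 cannot be dropped from Theorem 3.5.

## 4 Conclusions

We have measured the set of optimal states, on which the non-concave Envelope Theorem holds. Under A1–A5, discretizing the shocks removes a share of this set that does not vanish under refinement and, in the limit, does not depend on the quadrature rule. Values and policies are approximated correctly, and so are finite differences of the policy between fixed continuity points. Derivatives of the policy, such as the marginal propensity to invest, are not: the share $1-\theta$ of the response is carried by small jumps.

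Two questions remain open. Our proof relies on a one-dimensional change of variables, and we do not know whether an analogous formula holds with several endogenous states. We also do not know the limiting measure of the support of the stationary distribution, which depends on how the sets $R_n(z)$ and their images overlap.
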